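# Physically realizable symbol maps: hardness of recognition, limits of arc-based formulations and the approximability of Max–Min

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Recognizing physically realizable drawings is NP-complete, even for equal disks.
- No efficiently separable formulation in arc variables describes them unless P = NP.
- Two published models can overestimate the Max–Min optimum by a factor Ω(n).
- Unless P = NP, the best Max–Min approximation ratio is Θ(Δ), where Δ is the ply.

**Abstract**

In a physically realizable drawing of a proportional symbol map, opaque disks may be interleaved but not cut. We prove that deciding whether a given drawing is physically realizable is NP-complete, even for equal disks of bounded ply (the largest number of disks with a common interior point). Hence, unless P = NP, no formulation in arc variables with polynomial-time separation describes these drawings. The two published integer programming models turn out to be relaxations. They are exact for equal disks of ply at most three, and they accept impossible solutions at ply four. On n disks of two sizes, they can overestimate the best minimum visible boundary length by a factor Ω(n). We also determine the approximability of this Max–Min problem up to a constant factor. For arbitrary disks of ply Δ, an optimal stacking drawing is an O(Δ)-approximation. For equal disks, a factor cΔ is NP-hard for some constant c > 0 and every large Δ, and a factor n^{1−ε} is NP-hard when the ply is unrestricted.

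*Keywords:* Symbol maps; Integer linear programming; Computational geometry; Hardness of approximation

## 1. Introduction

A proportional symbol map shows a quantity at each of several locations by an opaque disk of corresponding size. Readers judge a disk by its visible boundary, so the map maker has to decide which disks cover which. The simplest option is to stack the disks in one global order. More boundary can often be shown by interleaving them like sheets of paper.

Exact methods for interleaved drawings select the pieces of boundary to be shown and then check, by transitivity, that the selection causes no contradiction. We show that this check is insufficient, and that no efficient check can replace it unless P = NP. The difficulty lies in ordering the hidden layers.

### 1.1. Problem description

Let S be a set of n distinct closed disks. In complexity statements, centers and radii are rational. Two disks *overlap* if their interiors meet. A *triple* is a set of three disks with a common interior point. The *ply* Δ is the largest number of disks with a common interior point.

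Let R be the set of arcs of the arrangement of the bounding circles. An arc r lies on the boundary of a disk d_r. We write S_r and S_f for the sets of disks whose interiors contain the arc r and the face f, respectively.

A *layering* chooses i ≻ j (i is above j) or j ≻ i for every overlapping pair, so that no triple is ordered cyclically. Equivalently, it assigns mutually consistent total orders to the sets S_f. An arc r is *visible* if d_r ≻ j for all j ∈ S_r. We identify a drawing with its set of arcs. A set T ⊆ R is

- a *physically realizable drawing* if it is exactly the set of visible arcs of some layering;
- *feasible* if it is contained in a physically realizable drawing.

A *stacking drawing* comes from a total order on S. The physically realizable drawing problem (PRDP) has two variants. *Max-Total* maximizes the total visible length, and *Max–Min* maximizes the smallest visible length of any disk.

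### 1.2. Related work

Cabello et al. [2] introduced both types of drawings and both objectives. They proved that both variants of PRDP are NP-hard, and that a greedy algorithm finds an optimal Max–Min stacking drawing in O(n² log n) time. We know of no earlier superconstant inapproximability bound for the Max–Min PRDP, and of no earlier hardness result for recognizing these drawings.

Kunigami et al. [3,4] gave integer programs with arc variables and ordering variables. Cano et al. [1], whose paper is our starting point, removed the ordering variables. Their model for PRDP rests on the *face-transitive closure* of the relations forced by visible arcs. They report that Max–Min has by far the largest duality gaps and remains expensive to solve. Nivasch et al. [5] bound the visible perimeter of stacked unit disks, and Proposition 8 uses their exterior-angle argument.

Similar questions arise elsewhere. Bern and Hayes [6] showed that finding a valid layer order for a flat origami is NP-hard, although creases impose constraints that separate disks do not have. Eppstein et al. [7] compare stacking and weaving for the edges of a graph drawing. Encoding truth values by orientations, as we do in Section 4, is familiar from constraint logic [8].

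### 1.3. Our contribution

We prove three main results.

1. Recognizing physically realizable drawings is NP-complete for equal disks of bounded ply. Deciding feasibility is NP-complete for equal disks of ply four (Theorem 5), and polynomial for equal disks of ply at most three (Proposition 2). So no efficiently separable inequalities in arc variables describe these drawings unless P = NP (Corollary 6).
2. Unless P = NP, the best polynomial-time approximation ratio for the Max–Min PRDP is Θ(Δ). The greedy stacking algorithm attains it for arbitrary radii, and the lower bound holds for equal disks (Proposition 7 and Theorem 9).
3. The PRDP models of [1,3] can have optimal values that no drawing attains, for either objective. For Max–Min with two radii, the error can be a factor Ω(n) (Theorem 10). This result needs no complexity assumption.

The models for stacking drawings are not affected. We do not claim that any published benchmark value is wrong.

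Section 2 reviews the models and gives a case in which they are exact. Section 3 treats recognition, and Section 4 treats approximation. Section 5 compares the optimal values of the models with the true ones. Section 6 concludes.

## 2. Integer linear programming models

### 2.1. Partial layerings

Both models have a binary variable x_r for each arc, and they evaluate the objective on the arcs with x_r = 1. The *graph orientation model* (GOM) for PRDP has further binary variables w_ij. Throughout, GOM means the system

$$x_r \le w_{d_r j} \qquad (r\in R,\ j\in S_r), \tag{1}$$

$$w_{ij}+w_{ji}\le 1 \qquad (i\ne j), \tag{2}$$

$$w_{ij}+w_{jk}-w_{ik}\le 1 \qquad (\{i,j,k\}\text{ a triple}). \tag{3}$$

The *arc model* (AM) of [1] uses the directed multigraph on S with an edge (d_r, j) for each r ∈ R and j ∈ S_r. For a directed cycle C, let R_C be the arcs that give rise to its edges. The face-transitive closure of C is its smallest supergraph that is transitive on every S_f. Whenever this closure has a cycle inside some S_f, the model imposes

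$$\sum_{r\in R_C}x_r\le |C|-1. \tag{4}$$

A *partial layering* is an asymmetric relation ≻ on overlapping pairs that is transitive on every triple. It *supports* an arc r if d_r ≻ j for all j ∈ S_r. A set of arcs is *consistent* if one partial layering supports all of them. Every feasible set is consistent. Consistency can be tested in polynomial time by closing the required relations under transitivity on triples.

**Proposition 1.** *The incidence vector of a consistent set T is a solution of AM and extends to a solution of GOM.*

**Proof.** Let Q be a partial layering that supports T. For GOM, let w be the incidence vector of Q. For AM, suppose that R_C ⊆ T. Then Q contains C and is a strict partial order on each S_f. Hence the closure of C is contained in Q and has no cycle inside any S_f. Every cycle appearing in (4) therefore has an arc outside T. □

### 2.2. Equal disks of ply at most three

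We call the intersection of two overlapping equal disks a *lens*. The two crossing points of their boundaries are its *corners*.

**Proposition 2.** *For equal disks of ply at most three, every consistent set is feasible.*

**Proof.** Let Q be the smallest partial layering supporting a consistent set T. A disk covers less than half of the boundary of another equal disk. So each circle of a triple meets the intersection of the three disks in a connected set, and that intersection is bounded by two or three circular arcs.

If there are two arcs, the intersection is a lens i ∩ j contained in the third disk. We call {i, j} the *private pair* of the triple. It belongs to no other triple, since the ply is at most three.

If there are three arcs, we call the triple *proper*. Each of its disks k then contains exactly one corner of the lens of the other two, and contains it in its interior. The center of k lies on the same side as that corner of the line through the other two centers. By the ply bound, no corner is interior to two further disks. Thus a pair belongs to at most two proper triples, whose triangles of centers lie on opposite sides of the pair.

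Form a graph H whose vertices are the proper triples. Each pair that lies in a proper triple and is unordered by Q gives an edge. The edge joins the two proper triples containing the pair, or joins the only one to a new leaf. Orient H so that indegree and outdegree differ by at most one at every vertex. Regard each edge as crossing the segment between the two centers of its pair, and put the disk on its left above the disk on its right.

A proper triple with at least two unordered pairs has an entering edge and a leaving edge, so it does not become cyclic. A triple with at most one unordered pair cannot become cyclic, because Q is transitive on it.

Order all remaining non-private pairs arbitrarily. Finally, consider a private pair {i, j} with third disk k.

- If Q leaves it unordered, order it so that its triple is acyclic.
- If an arc of T forces i ≻ j, then that arc also lies inside k, so i is above both j and k.
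- Otherwise Q orders it by transitivity within its own triple, which Q therefore orders completely.

We obtain a layering that extends Q. □

The variables w of an integer solution of GOM, restricted to overlapping pairs, form a partial layering. So GOM and the closure test applied to a whole solution are exact in this case. This is the sense in which the abstract's exactness statement should be read: we do not prove it for inequalities (4) alone, which apply the test to one cycle at a time.

## 3. Recognizing physically realizable drawings

We use the following NP-complete form of planar 3-SAT [9]. Each clause has two or three literals. Each variable occurs in exactly three clauses, twice positively and once negatively. The variable–clause incidence graph is planar. This graph has maximum degree three, so a planar orthogonal grid drawing of polynomial size can be computed in polynomial time [10]. Let φ be such a formula.

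### 3.1. The disks

Take the equilateral triangular lattice with side 10. All disks in this section have radius 6. Disks centered at lattice points have the following properties.

- Two of them meet exactly when their centers are adjacent, since 10 < 12 < 10√3.
- The three disks of a lattice triangle form a triple, since 10/√3 < 6.
- If p and q are adjacent, then q covers the points of ∂p whose direction is within θ = arccos(5/6) ≈ 33.6° of the direction from p to q.

We select a set of lattice triangles and put a disk at each of their vertices.

*Variables.* A variable is a hexagon of six triangles. Its central disk is u, and its outer disks h₀, …, h₅ lie in directions 0°, 60°, …, 300° from u. We add one more disk v, obtained by translating u by a small constant δ in direction 45°.

```
positive wire    h2 ---- h1    positive wire
                /          \
              h3    u, v    h0
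                \          /
                 h4 ---- h5
                negative wire
```

*Clauses.* A clause is a single triangle.

*Wires.* Each occurrence of a variable is a strip of triangles leading from its hexagon to a side of its clause. The positive wires start at h₀h₁ and h₂h₃, and the negative wire starts at h₄h₅. Wires leave hexagons and clause triangles along lattice rows in directions 60°, 180° and 300°. They consist of long straight rows joined by 60° bends, and they otherwise stay far apart.

Such a layout is obtained by enlarging the grid drawing by a constant factor and rerouting near its vertices and bends. Every occupied lattice point other than a hexagon center is incident with at most four selected triangles. The occupied points span no lattice edges or triangles besides those of the selected triangles.

Call the resulting set of disks S_φ. For small δ, the disk v meets only u and h₀, …, h₅, and it forms a triple with any two consecutive h_i. The ply is four. Every triple is a wire triangle, is a clause triangle, or lies within one variable.

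Each wire triangle has two sides crossing the wire, called *rungs*, and one side along it, called a *link*. The first and last rungs are sides of the hexagon and of the clause. Walking from the variable to the clause, we say that a rung is *on* if its left disk is above its right disk, and *off* otherwise. We prescribe an order on each link:

- on the left bank, each disk is above its predecessor;
- on the right bank, each disk is above its successor.

Two further kinds of sides count as links. In each hexagon we prescribe h₃ ≻ h₄. In a clause with two literals, we prescribe that the unused side is on, as seen from a third wire arriving there.

With these orders, the following facts are immediate.

**(W)** A wire triangle is cyclic exactly when its earlier rung is on and its later rung is off.

**(C)** A clause triangle is cyclic exactly when its sides are all on or all off.

### 3.2. The prescribed arcs

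We enforce orders by requiring certain boundary points, called *marks*, to be visible. In the last four rows of the table, directions are measured from the center of u or v, as appropriate.

| Mark on | Position | Interior to |
|---|---|---|
| p, for a link p ≻ q | toward the center of the unselected lattice triangle on pq | q |
| u | direction 215° | h₄ |
| v | direction 95° | h₂ |
| h₁ | just inside u, next to the crossing with ∂u in direction 60° + θ | u, v, h₂ |
| h₅ | just inside v, next to the crossing with ∂v near direction 300° + θ | v, h₀ |

For later use, let u′ be the translate of u by δ² in direction 330°.

**Proposition 3.** *For sufficiently small δ, each mark is interior to the listed disks and outside all other disks of S_φ except its own. It is also outside every u′ and every disk of radius 6 centered at the midpoint of a rung. Each disk of S_φ has exactly one mark.*

**Proof.** The mark of a link is 30° away from the directions of q and of an unoccupied lattice point. It therefore lies in q and in no other lattice disk. Because v and u′ are close to u, it lies outside them as well.

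For the other four marks, membership in the h_i follows by comparing 215°, 95°, 93.6° and 333.6° with the intervals 60i° ± θ.

Under a small translation in direction α, a boundary point in direction β falls inside the translated disk if the angle between α and β is less than 90°. It falls outside if the angle is greater than 90°. Seen from u, the disks v and u′ are translated in directions 45° and 330°. So the point of ∂u at 215° is outside both, and the point at 93.6° is inside v and outside u′. Seen from v, both u and u′ are translated in directions tending to 225° as δ → 0. So the points of ∂v at 95° and near 333.6° are outside both.

Each mark is within distance 1 of the center of a lattice triangle, because 6 − 10/√3 < 0.23 and a 5° arc has length less than 0.53. This triangle is either unselected or one of uh₁h₂, uh₃h₄ and uh₅h₀, so none of its sides is a rung. The center of a lattice triangle is at distance at least √(175/3) > 7 from the midpoint of every lattice edge other than its own sides. This proves the claim about rungs.

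Finally, every disk on a left bank except the first gets one mark from that bank, as does every disk on a right bank except the last. The first disks of left banks are h₁, h₃ and h₅, which get their marks in the hexagon, as do u and v. The last disk of a right bank is the left end of another side of the clause, and gets its mark there. □

Let T_φ be the set of arcs containing the marks. For each variable, consider the two total orders

$$\text{false:}\quad h_1\succ u\succ h_3\succ h_4\succ h_5\succ h_0\succ v\succ h_2, \tag{5}$$

$$\text{true:}\quad h_5\succ h_0\succ h_1\succ u\succ v\succ h_2\succ h_3\succ h_4. \tag{6}$$

In either order, the first rung of a wire is on exactly when its literal is false. Let Q consist of the links and of the relations between overlapping disks on which (5) and (6) agree. The overlapping pairs left unordered by Q are the rungs and, in each variable,

$$\{u,h_5\},\quad \{u,h_0\},\quad \{v,h_3\},\quad \{v,h_4\}. \tag{7}$$

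**Proposition 4.** *For every φ, the relation Q is a partial layering that supports T_φ. If φ is satisfiable, then Q extends to a layering. If φ is unsatisfiable, then T_φ is not feasible.*

**Proof.** Within a variable, Q comes from the intersection of two total orders, so it is transitive on triples. In a wire or clause triangle it orders at most one pair. The table shows that it supports every marked arc.

Given a satisfying assignment, use (5) or (6) in each variable, and choose one true literal in each clause. Turn off all rungs of the chosen wires. On every other wire, turn on all rungs after the first. By (W) and (C), no triple is cyclic.

Conversely, suppose that a layering makes all marks visible. Declare a variable true if h₅ ≻ h₄. In that case the first rung of its negative wire is on. If instead h₄ ≻ h₅, the marks and transitivity on triples give

$$u\succ h_5,\qquad\text{then } u\succ h_0,\qquad\text{then } h_1\succ h_0,$$

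$$h_4\succ v,\qquad\text{then } h_3\succ v,\qquad\text{then } h_3\succ h_2.$$

So the first rungs of both positive wires are on. Thus every wire of a false literal starts on, and by (W) it ends on. By (C), every clause contains a true literal. □

### 3.3. Hardness and its consequences

**Theorem 5.** *The following problems are NP-complete, even when the given set of arcs is consistent.*

*(a) Deciding whether a set of arcs is feasible, for equal disks of ply at most four.*

*(b) Deciding whether a set of arcs is a physically realizable drawing, for equal disks whose ply is bounded by an absolute constant.*

**Proof.** A layering is a certificate for both problems. Proposition 4 gives the reduction for (a).

For (b), we hide every pair that Q leaves unordered. Add to S_φ the following *lids*: the disk u′ of each variable, and a disk of radius 6 centered at the midpoint of each rung. The ply remains bounded. Extend Q to a partial layering Q⁺ by putting the lids, in a fixed order, above all other disks. Let D_φ be the set of all arcs of the new arrangement that Q⁺ supports. It is consistent by definition.

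We claim that the lens of each unordered pair lies in the interior of a disk that Q⁺ places above both members of the pair. For a rung, the lens is within distance √11 of the midpoint, so the lid of that rung serves.

For the pairs (7), note that each h_i is seen from the center of u within 37° of direction 60i°, and at distance at least 4. Thus u ∩ h₅ and u ∩ h₀ are seen within 67° of direction 330°. For small δ they lie in the interior of u′. Similarly, v ∩ h₃ and v ∩ h₄ are seen from the center of v within 83° of direction 225°. They lie in the interior of u, and Q places u above v, h₃ and h₄. This proves the claim.

Suppose that φ is satisfiable. By Proposition 4, Q⁺ extends to a layering, which shows every arc of D_φ. An arc r outside D_φ lies inside a disk j such that either j ≻ d_r in Q⁺ or the pair {j, d_r} is unordered. In both cases r is hidden, in the second by the claim. Hence D_φ is a physically realizable drawing.

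Suppose that φ is unsatisfiable. By Proposition 3, no lid contains a mark, so all marks lie on arcs of D_φ. A layering that showed D_φ would restrict to a layering of S_φ showing T_φ. Hence D_φ is not even feasible.

It remains to make the coordinates rational. Once δ is fixed, all geometric conditions used above are strict, and they concern finitely many local configurations up to translation. They persist when the lattice basis and the two translation vectors are replaced by sufficiently close rational vectors, chosen independently of φ. □

An *arc formulation* assigns to each S a polyhedron P(S) ⊆ ℝ^R with two properties. It contains the incidence vectors of all physically realizable drawings, and all its 0/1 points are incidence vectors of feasible sets. This covers both exact and downward closed descriptions. The polyhedron need not have integral vertices.

**Corollary 6.** *Consider any arc formulation, even one restricted to equal disks of bounded ply.*

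*(a) If membership in P(S) can be tested in polynomial time, then P = NP.*

*(b) If P(S) is defined by inequalities of polynomial encoding length, and the problem of deciding whether an inequality belongs to the system is in NP, then NP = coNP.*

**Proof.** By the proof of Theorem 5, the incidence vector of D_φ belongs to P(S) exactly when φ is satisfiable. This gives (a). In (b), a violated inequality and its certificate would certify that φ is unsatisfiable, as in the argument of Karp and Papadimitriou [11]. □

Part (a) applies to every system with polynomial-time separation. It also applies to every linear system with continuous auxiliary variables that can be constructed in polynomial time.

## 4. Approximability of the Max–Min problem

### 4.1. The guarantee of stacking drawings

**Proposition 7.** *Disks of ply Δ and smallest radius ρ have a stacking drawing in which every disk shows length at least 2ρ/(9Δ). Hence an optimal stacking drawing is a 9πΔ-approximation for the Max–Min PRDP.*

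**Proof.** Let z be a leftmost point of the union U of the disks, and let B be the disk of radius ρ centered at z. Every disk meeting B contains a disk of radius ρ that lies within distance 3ρ of z. Comparing areas shows that at most 9Δ disks meet B.

For 0 < t < ρ, the circle of radius t about z has points in the interior of U and points outside U. It therefore meets ∂U at least twice, so ∂U ∩ B has length at least 2ρ. Some disk contributes at least 2ρ/(9Δ) of this length. Put that disk at the bottom and repeat with the others.

The ratio follows because no drawing has Max–Min value above 2πρ. □

### 4.2. A matching lower bound

**Proposition 8.** *Suppose that the centers of some disks of radius σ lie on the graphs of two L-Lipschitz functions. If the disks are stacked by abscissa, with ties broken arbitrarily, then each shows length at least σ·arctan(1/L).*

**Proof.** Replace the two functions by their maximum and minimum. By symmetry, consider a center p on the upper graph, and assume that larger abscissas are on top. For every center q above p in the stack, q − p lies in the cone {(x, y) : x ≥ 0, y ≤ Lx}. The unit vectors e having nonpositive inner product with this whole cone form an arc of angle arctan(1/L). For each such e we have |p + σe − q| > σ, so the point p + σe is visible. □

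**Theorem 9.** *There is a constant c > 0 such that, for every sufficiently large Δ, it is NP-hard to approximate the Max–Min PRDP within a factor cΔ on equal disks of ply at most Δ. For every ε > 0, it is NP-hard to approximate it within a factor n^{1−ε} on equal disks of unrestricted ply.*

**Proof.** *Construction.* Draw the incidence graph of φ with continuously differentiable edges of curvature at most 1/50. Within distance 30 of each vertex, give the drawing the following shape in suitable coordinates.

- At a variable, the negative occurrence is the *stem* {(x, 0) : x ≤ 0}. The positive occurrences are the *branches* {(x, ±x²/100) : x ≥ 0}.
- At a clause, the edges are three rays at angles of 120°, or two opposite rays.

We also require that two points of the drawing at distance at most 3 either lie within distance 20 of a common vertex, or are joined by a piece of one edge of length at most 4. To obtain such a drawing, enlarge the grid drawing by a constant factor and replace its bends and vertices by finitely many fixed patterns. Its total length is polynomial in |φ|.

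For a large integer k, place centers at all vertices and along all edges, with consecutive spacing between 1/(2k) and 1/k. Put a unit disk at each center. The ply is O(k), and n ≤ k|φ|^{O(1)}. All implicit constants in this proof are absolute.

*Unsatisfiable formulas have value O(1/k).* A neighboring center, at distance at most 1/k, covers all but O(1/k) of the semicircle facing it. Consequently, a disk shows only O(1/k) in each of these situations:

1. It is internal to an edge and is below both of its neighbors.
2. It is a clause disk and is below all of its neighbors.
3. It is a variable disk and is below both its stem neighbor and one of its branch neighbors.

Indeed, the relevant directions are either opposite up to O(1/k), or are three directions at angles of 120°.

Suppose that a layering avoids all three situations. Declare a variable true if its disk is above its stem neighbor. Each clause disk is above one of its neighbors. Since situation 1 does not occur, the disks keep descending along that edge all the way to a variable disk. If the edge is a stem, the variable is false. If it is a branch, the variable is true, since situation 3 does not occur. Either way the clause is satisfied.

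*Satisfiable formulas have value at least 0.46.* Fix a satisfying assignment. On the edge of a true literal, let the disks descend from the clause to the variable. On the edge of a false literal, let them descend from the variable to the clause.

Within distance 30 of a vertex, these orders extend to a total order as follows, with ties broken in a fixed way.

- At a variable, order by the coordinate along the stem.
- At a clause with both true and false literals, choose an edge whose truth value occurs only once, and order by the coordinate along that edge.
- At a clause with only true literals, put disks nearer to the vertex higher.

Consider any center p, together with all centers within distance 3 of it. If p is within distance 20 of a vertex, they are totally ordered by the rule at that vertex. Otherwise they lie on a short piece of one edge and are ordered along it. Hence we have a layering.

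Except near a clause with only true literals, Proposition 8 applies to these centers with L = 2. It gives visible length at least arctan(1/2) > 0.46. In the exceptional case, the centers above p lie in a cone with apex p and angle at most 60°. The same argument then gives at least 2π/3.

*Rounding.* Distinct centers are at distance Ω(k⁻²). Move each center by at most k⁻⁴ to a rational point of polynomial encoding length. The order above is still a layering, since it was defined and checked up to distance 3. The arc of one disk covered by another changes by O(k⁻²), and each disk meets O(k) others. So each visible length changes by O(1/k). The argument for unsatisfiable formulas is unaffected.

For large k, it is therefore NP-hard to distinguish value at least 0.4 from value O(1/k). Taking k proportional to Δ proves the first statement. Taking k to be a sufficiently large power of |φ| proves the second. □

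## 5. Optimal values of the models

By Propositions 1 and 4, both models accept infeasible sets of arcs for equal disks of ply four. We now show that such sets can have a better objective value than every drawing.

**Theorem 10.** *(a) For arbitrarily large n, there are sets of n disks of two radii on which the optimal Max–Min values of AM and GOM are Ω(n) times the optimum of the Max–Min PRDP.*

*(b) There is a set of disks on which the optimal Max-Total values of AM and GOM exceed the optimum of the Max-Total PRDP.*

**Proof.** Fix an unsatisfiable φ. Then Q supports T_φ, but every layering of S_φ hides an arc of T_φ.

(a) No two circles of S_φ are tangent, and no three pass through one point. For lattice disks, the latter holds because 6 ≠ 10/√3, and it persists when u is replaced by v. The circles of u and v cross near directions 135° and 315°, away from every ∂h_i.

For each disk p, choose a closed *window* W_p of positive length inside its unique marked arc. Fix σ > 0, small compared with the lengths of the windows and with their distances from the other circles. Implicit constants may depend on φ and σ, but not on the large integer k.

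Cover ∂p ∖ W_p by a *track* of disks of radius σ. Their centers lie on the circle of radius 6 − σ + k⁻² concentric with p. Each of these small disks covers length Θ(1/k) of ∂p, and has length Θ(1/k) of its own boundary outside p. So Θ(k) of them suffice, and they can be chosen to cover only O(1/k) of W_p. In total n = Θ(k).

In any layering, some window W_p is hidden. If all disks of its track are above p, then p shows nothing. Otherwise one of them is below p and shows O(1/k). The true optimum is therefore O(1/k).

For the models, order each track clockwise. For small σ, different tracks overlap only in small disjoint neighborhoods of the vertices of the original arrangement. Exactly two tracks pass through each neighborhood, in nonparallel directions. Both are graphs of L-Lipschitz functions over the bisector of these directions, where L depends only on the crossing angles. Order their disks there by the coordinate along the bisector, in agreement with the two track orders.

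This gives a layering of the small disks. By Proposition 8, each of them shows length Ω(1). Place all small disks above the original ones, and order the original ones by Q. The result is a partial layering. It supports length Ω(1) of every small disk, and all but O(1/k) of every window. By Proposition 1, both models have optimal value Ω(1).

(b) Let λ be the length of the shortest arc of T_φ, and let Λ be the total length of T_φ. Add finitely many pairwise disjoint small disks, called *beads*. Each bead is centered on an arc outside T_φ and meets no other arc. Choose them so that the uncovered part of the arcs outside T_φ has total length less than λ. Also make them small enough that, for a bead on ∂p, the part of its boundary inside p is longer than the part of ∂p inside it. Let B be the sum of their circumferences.

Putting the beads above everything and using Q elsewhere gives a consistent set of length at least B + Λ.

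Now consider a layering and a bead on ∂p. Whichever of the two disks is higher, the visible boundary of the bead and the visible part of ∂p inside it total at most the circumference of the bead. Some arc of T_φ is hidden. The total visible length is therefore less than B + (Λ − λ) + λ = B + Λ. □

The order of the gap in (a) is the largest possible. The value of either model is at most 2πρ, and by Proposition 7 the true optimum is at least 2ρ/(9n).

## 6. Conclusion

A stacking drawing is easy to certify from its visible arcs, whereas recognizing a physically realizable drawing is NP-complete. An exact integer program is still available: replace (2) by w_ij + w_ji = 1 for overlapping pairs, and keep the variables w binary. By Corollary 6, integer variables beyond the arc variables cannot be avoided in any polynomial-time constructible formulation unless P = NP. Solutions of the existing models should therefore be checked by completing their hidden layers. When this succeeds for an optimal solution, the resulting drawing is optimal.

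For the Max–Min PRDP, the greedy stacking algorithm already has the best possible worst-case ratio in terms of the ply, up to a constant factor, unless P = NP.

Two questions remain. The first is whether Proposition 2 holds for disks of arbitrary radii. The second is whether consistent but infeasible solutions occur on real cartographic data.
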